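# Localized approximate eigenbases for all graphs

Claude

*Autonomous unpublished manuscript*

### Existence, rates, and sparse diffusion distance

**Abstract.** We prove that every graph has an orthonormal basis of localized approximate eigenvectors. Let $A$ be a real symmetric matrix of norm at most 1 supported on a graph. For each $\varepsilon$ there is an orthonormal basis $(q_v)$, indexed by the vertices, in which every $q_v$ has eigenvector residual at most $\varepsilon$ and decays exponentially away from $v$ on a length $\varepsilon^{-O(1)}$. The bound does not depend on the size, degree or geometry of the graph; expanders and infinite graphs are included. If the maximum degree is $d$, the vectors can be supported in balls of radius $(d/\varepsilon)^{O(1)}$. If a fixed small fraction of the vectors is excused from the residual bound, the decay length improves to the optimal $O(1/\varepsilon)$. We apply this to the sparse diffusion distance of Scott and Mjolsness. For any two weighted graphs on at most $n$ vertices, limiting the prolongation to $K$ nonzero entries per row and column increases the distance by at most $C\sqrt n/(\log K)^{c}$, and an increase of $c\sqrt n/\log K$ can occur. Finally, we classify the associated normalized graph limits: they are exactly the probability measures on $[0,\infty)$.

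## 1 Introduction

Comparing two graphs, or coarsening one into another, requires a map between signals on their vertices. Scott and Mjolsness [1], extending Hammond et al. [2], take this map to be a matrix $P$ with orthonormal columns and measure how nearly it intertwines the two heat kernels. Their optimal maps are built from eigenvectors and are usually dense. They therefore also define a distance in which $P$ must be sparse, and leave its study to future work. They further ask what the limits of graph sequences under diffusion distance look like.

One might expect sparsity to make the distance sensitive to geometry. We show that, at the scale of average error per vertex, it does not. The reason is a general fact about graphs: *for every $d$ and $\varepsilon$, every graph of maximum degree $d$ has an orthonormal basis of $\varepsilon$-approximate eigenvectors, each supported in a ball of radius $(d/\varepsilon)^{O(1)}$.* This holds even for random regular graphs, whose exact eigenvectors are spread over the whole graph [13].

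### 1.1 Prior Work

We sort related constructions by (a) the geometries they cover and (b) the kind of system they produce.

#### 1.1.1 Wilson and Wannier bases (Euclidean, orthonormal)

Orthonormal bases localized in both position and frequency are classical on the line [3]. Localized bases for spectral subspaces of periodic operators are also well understood, including their topological obstructions [4]. Damle, Lin and Ying [5] compute such bases by selecting columns of a spectral projection and orthogonalizing them. Our construction begins with the same two operations.

#### 1.1.2 Cutting into pieces (hyperfinite, orthonormal)

If deleting a small fraction of the edges leaves components of bounded size, one can diagonalize each component. This approach to spectral approximation is used, for example, by Elek [10]. It covers lattices and bounded-degree planar graphs, but not expanders.

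#### 1.1.3 Graph wavelets and sparse factorizations (general graphs, partial guarantees)

Spectral graph wavelets [6] are localized but redundant. The compactly supported filter banks of [7] are biorthogonal and rely on bipartite decompositions. Products of Givens rotations [8, 9] give orthogonal approximate Fourier transforms whose accuracy on large sparse graphs is assessed mainly by experiment.

#### 1.1.4 Exact eigenvectors and intertwiners (rigidity)

Exact eigenvectors of high-girth regular graphs cannot concentrate on small sets [11], although partially localized ones exist [12]. For Euclidean domains, an exact intertwiner that preserves disjoint supports forces congruence under mild hypotheses [14].

#### 1.1.5 The present construction (all graphs, orthonormal)

To our knowledge, localized orthonormal bases of approximate eigenvectors were not known for general bounded-degree graphs. A qualitative Frobenius-norm statement is suggested by the classical fact that equidistributed self-adjoint elements of a $\mathrm{II}_1$ factor are approximately unitarily equivalent. That fact gives no rate and no control of individual vectors.

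Our proof selects almost enough filtered point masses to form a basis, and orthonormalizes them. After a choice of signs, it joins them to the standard basis by a well-conditioned path. Transport along this path supplies the missing basis vectors. Their errors are then shared among nearby good vectors.

### 1.2 Background

We use two selection theorems. The first refines the restricted invertibility theorems of Bourgain–Tzafriri and Spielman–Srivastava.

**(R) Column selection** (Youssef [15]). *Let $U$ have nonzero columns and let $0<\delta<1$. There are at least $(1-\delta)^2\|U\|_F^2/\|U\|^2$ columns which, scaled to unit length, form a matrix with all singular values in $[\delta/2,2/\delta]$.*

Rounding the number of columns down is unnecessary: apply the theorem to a direct sum of many copies of $U$ and keep the best copy.

**(P) Paving** (Marcus, Spielman and Srivastava [16]). *If $Y$ is Hermitian with zero diagonal and $0<\eta<1$, its index set splits into $O(\eta^{-4})$ parts whose principal submatrices have norm at most $\eta\|Y\|$.*

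### 1.3 Definitions

Graphs are undirected, may have positive edge weights, and are finite unless stated otherwise. Distance counts edges, and $N_\rho(\Omega)$ is the set of vertices within distance $\rho$ of $\Omega$. Matrices are real, $\|\cdot\|$ is the operator norm, and $s_{\min}(Y)=\min_{|x|=1}|Yx|$. For $S\subseteq V$, the coordinate inclusion is $\iota_S:\mathbb R^S\to\mathbb R^V$. The constants $c$, $C$ and $O(1)$ are absolute.

- **Range.** A matrix indexed by sets of vertices has range $\rho$ if its $(u,v)$ entry vanishes whenever $\operatorname{dist}(u,v)>\rho$.
- **Fan-out.** The largest number of nonzero entries in a row or column.
- **Local operator.** A symmetric matrix $A$ of range 1 with $\|A\|\le1$, such as a rescaled Laplacian.
- **Residual.** For a unit vector $q$, $\operatorname{res}(q)=\min_\lambda|(A-\lambda)q|$.
- **Dense set.** $S$ is $(\delta,\rho)$-dense if $|S\cap N_\rho(\Omega)|\ge(1-\delta)|\Omega|$ for every $\Omega\subseteq V$. In particular $|S|\ge(1-\delta)|V|$.
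- **Localization length.** For $\psi:V\to\mathbb R$, write $Y^\psi=e^\psi Ye^{-\psi}$. An orthogonal $Q$ has localization length $\ell$ if $\|Q^\psi\|\le2$ for every $(1/\ell)$-Lipschitz $\psi$. Its columns $q_v$, and likewise its rows, then satisfy
$$\sum_u e^{2\operatorname{dist}(u,v)/\ell}\,q_v(u)^2\le4. \tag{1}$$

## 2 Sparse Diffusion Distance Definitions

### 2.1 The Distance

Following [1], the Laplacian $L$ is the adjacency matrix minus the degree matrix. For graphs with $n_1\le n_2$ vertices, put
$$D_K(G_1,G_2)=\sup_{t>0}\ \inf_{\alpha>0}\ \inf_P\ \big\|Pe^{(t/\alpha)L_1}-e^{\alpha tL_2}P\big\|_F,$$
where $P^TP=I$ and $P$ has fan-out at most $K$. Without the fan-out constraint this is the distance $D$ of [1]. The sparse variant in [1] takes $K$ to be a power of the ratio of the graph sizes.

### 2.2 Variants of the Main Result

| Setting | Requirement | Bound | Treatment |
|---|---|---|---|
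| Any graph | Residual $\le\varepsilon$ for a fraction $1-\delta$ of the basis | Length $\delta^{-O(1)}/\varepsilon$ | Theorem 1 |
| Any locally finite graph | Residual $\le\varepsilon$ for every vector | Length $\varepsilon^{-O(1)}$ | Theorem 2 |
| Degree $\le d$ | The same, with compact support | Range $(d/\varepsilon)^{O(1)}$ | Theorem 3 |
| Any two graphs | Fan-out $K$ | $D_K-D\le C\sqrt{n_2}/(\log K)^c$ | Theorem 4 |

Theorem 5 gives lower bounds, and Theorem 6 describes graph limits.

## 3 Theoretical Properties of Localized Bases

Components can be treated separately, so graphs in this section are connected.

### 3.1 Preliminary Lemmas

**Lemma 1.** *If $Y$ has range $\rho$ and $\psi$ is $\kappa$-Lipschitz, then $\|Y^\psi-Y\|\le(e^{\kappa\rho}-1)\|Y\|$. An orthogonal matrix of range $\rho$ has localization length $2\rho$. Localization lengths add under multiplication.*

*Proof.* The function $t\mapsto e^{it\psi}Ye^{-it\psi}$ is bounded by $\|Y\|$ and has frequencies in $[-\kappa\rho,\kappa\rho]$. Bernstein's inequality bounds its $k$th derivative by $(\kappa\rho)^k\|Y\|$. Summing the Taylor series at $t=-i$ proves the first claim, and hence the second.

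For orthogonal $Q$ and $0\le\theta\le1$, the three lines theorem gives $\|Q^{\theta\psi}\|\le\|Q^\psi\|^\theta$. Use this with $\theta=\ell_i/(\ell_1+\ell_2)$ for the two factors to obtain the third claim. ∎

In the next two lemmas, $0<\delta\le1/100$.

**Lemma 2.** *Suppose $Y$ has $k$ columns and $|Yx|\ge\sigma|x|$ on a subspace of codimension at most $2\delta k$. Then at least $(1-6\delta)k$ of its columns form a matrix with $s_{\min}\ge\sigma\delta/3$.*

*Proof.* Let $\Pi$ be the spectral projection of $Y^TY$ for $[\sigma^2,\infty)$. Then $\operatorname{Tr}(I-\Pi)\le2\delta k$ and $|Yx|\ge\sigma|\Pi x|$.

At most $4\delta k$ columns of $\Pi$ have squared length below $1/2$. The others have total squared length at least $(1-4\delta)k$. Applying (R) to them gives at least $(1-6\delta)k$ coordinates on whose span $|\Pi x|\ge\delta|x|/(2\sqrt2)$. ∎

The next proof chooses signs to maximize a determinant, a device used by O'Dorney [18] for Cayley transforms.

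**Lemma 3.** *Let $\iota,W:\mathbb R^k\to\mathbb R^n$ be isometries. There is a diagonal sign matrix $\Sigma$ such that at least $(1-6\delta)k$ columns of $\iota+W\Sigma$ form a matrix with $s_{\min}\ge\delta^2/3$.*

*Proof.* Put $U=\iota^TW$ and $z=1+\delta$. The determinant of $M=zI+U\Sigma$ is positive for every $\Sigma$, since $\|U\|<z$. Choose $\Sigma$ to maximize it. Reversing the $v$th sign multiplies the determinant by $2z(M^{-1})_{vv}-1$, so this number is at most 1. Also
$$z(M^{-1}+M^{-T})-I=M^{-1}(z^2I-UU^T)M^{-T}\succeq2\delta\,M^{-1}M^{-T}.$$
Taking traces gives $\|M^{-1}\|_F^2\le k/(2\delta)$. Thus at most $2\delta k$ singular values of $M$ lie below $2\delta$. On a subspace of codimension at most $2\delta k$ we therefore have
$$|(\iota+W\Sigma)x|\ge|(I+U\Sigma)x|\ge\delta|x|.$$
Now apply Lemma 2. ∎

The following observation turns counting statements into local ones.

**Lemma 4.** *Consider finitely many items, each located at a vertex, and a class of admissible families of items. Suppose that subfamilies of admissible families are admissible, and so are unions of two admissible families more than $\rho$ apart. Let $\mathcal I$ be an admissible family of maximum size. If some admissible family of $k$ items is located in $\Omega$, then $\mathcal I$ has at least $k$ items in $N_\rho(\Omega)$.*

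*Proof.* Otherwise, replacing the items of $\mathcal I$ in $N_\rho(\Omega)$ by those $k$ items gives a larger admissible family. ∎

### 3.2 Bases at the Optimal Length

**Theorem 1.** *Let $A$ be a local operator and let $0<\varepsilon,\delta\le1/2$. For some $\ell\le\delta^{-O(1)}/\varepsilon$, there are an orthogonal $Q$ of localization length $\ell$, a diagonal $\Lambda$ with entries in $[-1,1]$, and a $(\delta,\ell)$-dense set $S$ such that*
$$\|(AQ-Q\Lambda)\iota_S\|\le\varepsilon.$$

*Proof.* It suffices to assume $\delta\le1/100$ and produce an $(18\delta,\ell)$-dense set. Let $h$ be the reciprocal of a positive integer, to be fixed in Step 3.

*Step 1: polynomial filters.* Put $\lambda_j=jh$ for $|j|\le1/h$. Define
$$F_j(x)=\cos\frac{\pi(x-\lambda_j)}{2h}\quad\text{if }|x-\lambda_j|\le h,\qquad F_j(x)=0\quad\text{otherwise}.$$
On $[-1,1]$, the vector $F=(F_j)_j$ has length 1 and is $\pi/(2h)$-Lipschitz.

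Let $\mathcal J$ be a Jackson kernel of degree at most $r$. It is even and nonnegative, has integral 1, and satisfies $\int_{-\pi}^{\pi}|\theta|\mathcal J(\theta)\,d\theta\le C/r$. The formula
$$f(\cos\theta)=\int_{-\pi}^{\pi}\mathcal J(\theta')F(\cos(\theta-\theta'))\,d\theta'$$
defines polynomials $f_j$ of degree at most $r$. The triangle inequality gives $|f|\le1$, $|f-F|\le C/(hr)$ and $|((x-\lambda_j)f_j(x))_j|\le h+C/r$. For a suitable $r=O(1/(h\delta))$, it follows that
$$1-\delta\le\sum_jf_j(x)^2\le1,\qquad\sum_j(x-\lambda_j)^2f_j(x)^2\le4h^2. \tag{2}$$

For each vertex $v$ and each $j$, set
$$y_{vj}=f_j(A)e_v,\qquad z_{vj}=(A-\lambda_j)y_{vj},\qquad u_{vj}=(y_{vj},\ \delta^3h^{-1}z_{vj}).$$
Both $y_{vj}$ and $z_{vj}$ are supported within distance $r+1$ of $v$. Discard the pairs $(v,j)$ with $|y_{vj}|^2<\delta h/3$ or $|z_{vj}|>2h\delta^{-1/2}|y_{vj}|$. By (2), the remaining pairs satisfy $\sum_j|y_{vj}|^2\ge1-3\delta$ for every $v$.

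*Step 2: selection.* Given a family of remaining pairs, let $X$ have columns $y_{vj}/|u_{vj}|$, and let $\Lambda$ list their labels $\lambda_j$. Call the family admissible if
$$s_{\min}(X)\ge\delta^2/12,\qquad\|X\|\le2/\delta,\qquad\|AX-X\Lambda\|\le2h\delta^{-4}. \tag{3}$$
We claim that every $\Omega\subseteq V$ carries an admissible family of at least $(1-12\delta)|\Omega|$ pairs.

Let $U$ have the remaining columns $u_{vj}$ with $v\in\Omega$. By (2), $\|U\|^2\le1+4\delta^6$, while $\|U\|_F^2\ge(1-3\delta)|\Omega|$. So (R) selects $k\ge(1-6\delta)|\Omega|$ normalized columns, forming a matrix $\binom YZ$ with singular values in $[\delta/2,2/\delta]$. This gives the last two inequalities of (3).

Each column of $Z$ has length at most $2\delta^{5/2}$. Hence at most $64\delta^3k\le2\delta k$ singular values of $Z$ exceed $\delta/4$, and $|Yx|\ge\delta|x|/4$ on a subspace of codimension at most $2\delta k$. Lemma 2 proves the claim.

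Now fix an admissible family of maximum size, with matrix $X$. Lemma 4 applies with $\rho=2r+2$. Since $X$ has independent columns, it has a nonzero maximal minor. A nonzero term of this minor assigns to the columns distinct vertices in their supports. Index the columns by these vertices, and call the resulting set $S_1$. Then $X$ has range $2r$, and $S_1$ is $(12\delta,3r+2)$-dense.

*Step 3: orthonormalization.* Put $\Gamma=X^TX$ and $W=X\Gamma^{-1/2}$. We use the formula
$$\Gamma^{-1/2}=\frac2\pi\int_0^\infty(\Gamma+\tau^2I)^{-1}\,d\tau. \tag{4}$$
With $E=AX-X\Lambda$, symmetry of $A$ gives $[\Gamma,\Lambda]=E^TX-X^TE$. By (4),
$$\|[\Lambda,\Gamma^{-1/2}]\|\le\frac{\|[\Gamma,\Lambda]\|}{2s_{\min}(X)^3}.$$
Since $AW-W\Lambda=E\Gamma^{-1/2}+X[\Lambda,\Gamma^{-1/2}]$, the bounds (3) yield $\|AW-W\Lambda\|\le\delta^{-O(1)}h$. Choose $h$ to make this at most $\varepsilon$, with $r\le\delta^{-O(1)}/\varepsilon$.

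*Step 4: signs.* Approximating $\Gamma^{-1/2}$ by a polynomial in $\Gamma$ of degree $\delta^{-O(1)}$ gives a matrix $\widetilde W$ of range $\rho_0\le r\delta^{-O(1)}$ with $\|W-\widetilde W\|\le\delta^2/12$.

Take as items the signed vertices $(v,\pm)$ with $v\in S_1$. Call a family admissible if its vertices are distinct and the columns $e_v\pm\widetilde We_v$ have $s_{\min}\ge\delta^2/4$. By Lemma 3, every $\Omega'\subseteq S_1$ carries an admissible family of size at least $(1-6\delta)|\Omega'|$.

Let $S$ be the vertex set of a maximum admissible family. Apply Lemma 4 with $\rho=2\rho_0$ and $\Omega'=S_1\cap N_{3r+2}(\Omega)$. This shows that $S$ is $(18\delta,r\delta^{-O(1)})$-dense.

Write $\iota=\iota_S$, and let $W'$ consist of the selected signed columns of $W$. Then
$$s_{\min}(\iota+W')\ge\delta^2/6,\qquad\|AW'-W'\Lambda|_S\|\le\varepsilon.$$

*Step 5: completion to a basis.* For $0\le s\le1$, put $Z_s=(1-s)\iota+sW'$. Since $\iota$ and $W'$ are isometries,
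$$|Z_sx|^2=(1-2s)^2|x|^2+s(1-s)|(\iota+W')x|^2\ge\tfrac14|(\iota+W')x|^2.$$
Thus $s_{\min}(Z_s)\ge\delta^2/12$, and $W_s=Z_s(Z_s^TZ_s)^{-1/2}$ is a smooth path of isometries from $\iota$ to $W'$. As in Kato's adiabatic transport [19], define
$$B_s=\dot W_sW_s^T-W_s\dot W_s^T-W_s(W_s^T\dot W_s)W_s^T,\qquad\dot Q_s=B_sQ_s,\quad Q_0=I. \tag{5}$$
The matrix $W_s^T\dot W_s$ is antisymmetric. Hence $B_s$ is antisymmetric and $B_sW_s=\dot W_s$. It follows that $Q=Q_1$ is orthogonal and $Q\iota=W'$. Setting $\Lambda=0$ outside $S$ gives the residual bound.

*Step 6: localization.* We use a Combes–Thomas argument [20]. The matrix $B_s$ is built from $X$, $X^T$, diagonal matrices and coordinate maps by a bounded number of operations. These are sums, products, the map (4), and its derivative
$$(\Gamma,\dot\Gamma)\longmapsto-\frac2\pi\int_0^\infty(\Gamma+\tau^2I)^{-1}\dot\Gamma(\Gamma+\tau^2I)^{-1}\,d\tau. \tag{6}$$
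All inputs have norm at most $\delta^{-O(1)}$, and every Gram matrix involved is at least $\delta^4I/144$. By the resolvent identity, the operations are $\delta^{-O(1)}$-Lipschitz on neighborhoods of radius $\delta^{O(1)}$, which may include nonsymmetric matrices. They also commute with $Y\mapsto Y^\psi$.

Let $\psi$ be $\kappa$-Lipschitz, with $\kappa r\le1$. Conjugation by $e^\psi$ fixes the diagonal matrices and coordinate maps. By Lemma 1, it moves $X$ and $X^T$ by $O(\kappa r/\delta)$. We can therefore choose $\kappa=\delta^{O(1)}/r$ so that $\|B_s^\psi-B_s\|\le\log2$ for all $s$. As $B_s$ is antisymmetric, Gronwall's inequality for the conjugate of (5) gives $\|Q^\psi\|\le2$. ∎

### 3.3 Removing the Exceptional Vectors

Density of $S$ lets each exceptional vector share its error with many good ones.

**Lemma 5.** *Let $Q$ be orthogonal, let $\Lambda$ be diagonal with entries in $[-1,1]$, and suppose $\|(AQ-Q\Lambda)\iota_S\|\le\varepsilon\le1$. Put $m=\lceil\varepsilon^{-2}\rceil$ and $m'=m\lceil2/\varepsilon\rceil$. If $S$ is $(\delta,\rho)$-dense with $\delta\le1/(4m')$, there is an orthogonal $O$ of range $4m'\rho$ such that every column of $QO$ has residual at most $5\varepsilon$.*

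*Proof.* For $\Omega\subseteq V\setminus S$, let $s_j=|S\cap N_{j\rho}(\Omega)|$. Density gives
$$s_{j+1}\ge(1-\delta)|N_{j\rho}(\Omega)|\ge(1-\delta)(s_j+|\Omega|).$$
So $s_j\ge j(1-j\delta)|\Omega|$, and in particular $s_{2m'}\ge m'|\Omega|$. By Hall's theorem, the vertices $b\notin S$ can be assigned disjoint sets of $m'$ vertices of $S$, each within distance $2m'\rho$ of $b$.

Among the vertices assigned to $b$, choose $v_1,\dots,v_m$ whose labels lie in an interval of length $\varepsilon$. Let $\lambda$ be one of these labels. Every unit vector $q$ in the span of the $q_{v_i}$ satisfies $|(A-\lambda)q|\le2\varepsilon$.

On these $m+1$ coordinates, let $O$ be the reflection exchanging $e_b$ and $m^{-1/2}\sum_ie_{v_i}$. Let it be the identity on all unused coordinates. The new columns are
$$\bar q=m^{-1/2}\sum_iq_{v_i}\qquad\text{and}\qquad q_{v_i}+m^{-1/2}(q_b-\bar q).$$
Their residuals are at most $2\varepsilon+2\sqrt2\,m^{-1/2}\le5\varepsilon$. ∎

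**Theorem 2.** *Let $A$ be a local operator on a finite or infinite locally finite graph, and let $0<\varepsilon\le1/2$. Then $\ell^2(V)$ has an orthonormal basis $(q_v)_{v\in V}$ such that, for every $v$, $\operatorname{res}(q_v)\le\varepsilon$ and (1) holds with $\ell\le\varepsilon^{-O(1)}$.*

*Proof.* For a finite graph, apply Theorem 1 with accuracy $\varepsilon/5$ and $\delta=c\varepsilon^3$. Then apply Lemmas 5 and 1.

For an infinite graph, apply the finite case to the compressions of $A$ to growing balls. Pass to a subsequence along which all entries of the orthogonal matrices converge. By (1) and local finiteness, each column and each row converges in norm. The limit therefore has orthonormal columns and orthonormal rows. The residual and decay bounds pass to the limit. ∎

### 3.4 Compact Support

Truncating the vectors would destroy orthogonality. We instead approximate the flow (5) by products of short-range rotations. The construction uses parts of the vertex set as temporary registers, in the spirit of Ben-Or and Cleve [21].

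**Lemma 6.** *Suppose the graph has maximum degree at most $d$, with $d\ge2$. For $0<\eta\le1/2$, the matrix $Q$ constructed in Theorem 1 is within $\eta$, in operator norm, of an orthogonal matrix of range $(d/(\varepsilon\delta\eta))^{O(1)}$.*

*Proof.* Put $T=d/(\varepsilon\delta)$. Here "polynomial" means at most $T^{O(1)}$. Attach at most three pendant vertices so that the number of vertices is divisible by four, and extend $Q$ by the identity. We remove these vertices at the end.

*Step 1: simulation rules.* Call an antisymmetric $B$ *simulable* if it has polynomial norm and, for all $|t|\le1$ and $0<\eta\le1/2$, the matrix $e^{tB}$ is within $\eta$ of an orthogonal matrix of range $(T/\eta)^{O(1)}$. Ranges and errors add in products of orthogonal matrices. The following are therefore simulable.

1. A linear combination of polynomially many simulable matrices, with polynomial coefficients. This follows from the Lie–Trotter formula.
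2. A commutator of two simulable matrices. Indeed,
$$(e^{sB}e^{sB'}e^{-sB}e^{-sB'})^m=e^{t[B,B']}+O(T^{O(1)}m^{-1/2}),\qquad s=\sqrt{t/m},\quad 0\le t\le1.$$
3. An antisymmetric matrix of polynomial norm that, for each $\eta$, is within $\eta$ of a matrix simulable with $T/\eta$ in place of $T$.
4. An antisymmetric matrix of polynomial norm, range and fan-out. Split its entries into polynomially many matchings and use rule 1.

Each rule may increase the exponents. We nest the rules only a bounded number of times, so all exponents remain absolute.

*Step 2: arithmetic on blocks.* The vertices of a connected graph can be ordered so that consecutive ones are at distance at most 3 [22]. Split this order into consecutive quadruples, and let register $i\in\{1,2,3,4\}$ consist of the $i$th members. Matrices on $V$ become $4\times4$ block matrices.

For a block $a$ and $i\ne j$, let $R_{ij}(a)$ have $a$ in position $(i,j)$, $-a^T$ in position $(j,i)$, and zeros elsewhere. Call $a$ *available* if all the $R_{ij}(a)$ are simulable. Available blocks are closed under transposition and the linear combinations of rule 1. They are closed under products because
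$$[R_{ik}(a),R_{kj}(b)]=R_{ij}(ab)\qquad(i,j,k\text{ distinct}).$$

Suppose next that $a$ is available and positive definite, with $\|a^{-1}\|$ polynomial. We obtain $a^{-1}$ by adiabatic elimination. For large $g$, put
$$B=gR_{12}(I)+g^2R_{23}(a)+gR_{34}(I),\qquad J(x_1,x_4)=\Big(x_1,\frac{a^{-1}x_4}{g},\frac{a^{-1}x_1}{g},x_4\Big).$$
Let $R$ be the restriction of $R_{14}(a^{-1})$ to registers 1 and 4. Since
$$BJ(x_1,x_4)=(a^{-1}x_4,\,0,\,0,\,-a^{-1}x_1),$$
we have $\|BJ-JR\|\le\|a^{-1}\|^2/g$.

Apply Duhamel's formula at times $t$ and $-t$. It shows that $e^{tB}$ is within $T^{O(1)}/g$ of $e^{tR}\oplus O_t$, for some orthogonal $O_t$ on registers 2 and 3. Let $\Sigma_4$ reverse the sign of register 4. Then
$$e^{tB}\Sigma_4e^{-tB}\Sigma_4=e^{2tR_{14}(a^{-1})}+O(T^{O(1)}/g).$$
Taking $g=T^{O(1)}/\eta$ and using rule 1 shows that $R_{14}(a^{-1})$ is simulable. The registers are interchangeable, so $a^{-1}$ is available.

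*Step 3: arithmetic on full matrices.* Call a matrix on $V$ available if its sixteen blocks are. This includes every matrix of polynomial norm, range and fan-out. The class is closed under transposes, products, the linear combinations of rule 1, and approximation as in rule 3. It is also closed under inverting positive definite matrices whose inverses have polynomial norm. To see this, use block Gaussian elimination, whose four pivots are positive definite with polynomially bounded inverses.

Every available antisymmetric matrix is simulable. Its off-diagonal blocks are covered by the definition. For a diagonal block $a=-a^T$ and a diagonal sign matrix $\Sigma$,
$$[R_{12}(-a\Sigma/2),R_{12}(\Sigma)]=\operatorname{diag}(a,-\Sigma a\Sigma,0,0).$$
Apply (P) to the Hermitian matrix $\sqrt{-1}\,a$. Assign signs to the parts using the rows of a Hadamard matrix of order $O(\eta^{-4})$. The average of $\Sigma a\Sigma$ over these rows is the block-diagonal part of $a$ for the paving, and has norm at most $\eta\|a\|$. Rules 1–3 show that $\operatorname{diag}(a,0,0,0)$ is simulable. The other diagonal blocks are treated in the same way.

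*Step 4: the flow.* Pad rectangular matrices by zeros, and pad Gram matrices by the identity before inverting them. We have $X=\sum_jf_j(A)C_j$, where each $C_j$ has fan-out 1, range $r$, and entries at most $(3/(\delta h))^{1/2}$.

On the Bernstein ellipse of parameter $1+1/r$ we have $|f_j|\le e$. This ellipse stays at distance at least $c/r^2$ from $[-1,1]$. Taking real parts of Riemann sums in Cauchy's formula approximates $f_j(A)$ within $\eta$ by $(T/\eta)^{O(1)}$ terms of the form
$$(\beta I+\beta'A)\big((A-\operatorname{Re}\zeta\,I)^2+(\operatorname{Im}\zeta)^2I\big)^{-1},$$
with $\zeta$ on the ellipse and $\beta,\beta'$ bounded. So $X$ is available.

Truncated Riemann sums for (4) and (6) now show that $W$, $W_s$, $\dot W_s$ and $B_s$ are available, uniformly in $s$. Hence $B_s$ is simulable. Both $\|B_s\|$ and $\|\dot B_s\|$ are polynomial. Thus $Q$ is within $T^{O(1)}/m$ of the ordered product of the matrices $e^{B_{j/m}/m}$, $1\le j\le m$. This gives the required approximation $Q'$ on the enlarged graph.

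*Step 5: removing the added vertices.* If $u$ is an added vertex, then $|Q'e_u-e_u|\le\eta$. Multiply $Q'$ on the left by the plane rotation taking $Q'e_u$ to $e_u$. This at most triples the range and doubles the error. The product fixes $e_u$, so it restricts to an orthogonal matrix on the other vertices. Repeat at most three times and rescale $\eta$. ∎

**Theorem 3.** *Let $A$ be a local operator on a finite or infinite graph of maximum degree at most $d$, with $d\ge2$, and let $0<\varepsilon\le1/2$. Then $\ell^2(V)$ has an orthonormal basis $(q_v)_{v\in V}$ such that every $q_v$ has residual at most $\varepsilon$ and is supported within distance $(d/\varepsilon)^{O(1)}$ of $v$.*

*Proof.* For a finite graph, apply Theorem 1 with accuracy $\varepsilon/15$ and $\delta=c\varepsilon^3$. Apply Lemma 6 with $\eta=\varepsilon/15$. The resulting matrix satisfies $\|(AQ'-Q'\Lambda)\iota_S\|\le\varepsilon/5$, and Lemma 5 finishes the proof. Infinite graphs follow by the limiting argument of Theorem 2. ∎

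## 4 Theoretical Properties of $D_K(G_1,G_2)$

### 4.1 Upper Bound

The argument of Hoffman and Wielandt [17] shows that the assignment upper bound used in [1] is exact.

**Lemma 7.** *Let $H_1,H_2$ be symmetric, of sizes $n_1\le n_2$, with eigenvalues $(a_j)$ and $(b_i)$. Then*
$$\min_{P^TP=I}\|PH_1-H_2P\|_F^2=\min_{\pi\text{ injective}}\sum_j(a_j-b_{\pi(j)})^2.$$

*Proof.* In the two eigenbases, the objective is $\sum_{ij}p_{ij}^2(a_j-b_i)^2$. The matrix $(p_{ij}^2)$ has column sums 1 and row sums at most 1. It is therefore a convex combination of matrices of injections, each of which is feasible. ∎

**Theorem 4.** *For all weighted graphs with $n_1\le n_2$ vertices and all $K\ge2$,*
$$D(G_1,G_2)\le D_K(G_1,G_2)\le D(G_1,G_2)+\frac{C\sqrt{n_2}}{(\log K)^c}.$$
*The same holds with $t$, $\alpha$, or both held fixed. No degree bound is needed.*

*Proof.* A heat kernel $H$ on $n$ vertices is symmetric and doubly stochastic. Delete its entries below $\varepsilon^2$, as in the thresholding of [23]. The resulting matrix $A$ has norm at most 1 and fan-out at most $\varepsilon^{-2}$. Moreover,
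$$\|H-A\|_F^2\le\varepsilon^2\sum_{u,v}H_{uv}=\varepsilon^2n.$$

Apply Theorem 3 on the graph of nonzero entries of $A$. It gives an orthogonal $Q$ of fan-out $\exp(\varepsilon^{-O(1)})$ and a diagonal $\Lambda$ with $\|H-Q\Lambda Q^T\|_F\le2\varepsilon\sqrt n$. By Lemma 7, we may replace the entries of $\Lambda$ by the eigenvalues of $H$, in a suitable order, at the cost of doubling this bound.

For fixed $t$ and $\alpha$, do this for both heat kernels. Let $\Pi$ be the matrix of an optimal injection between the two lists of eigenvalues. Then $P=Q_2\Pi Q_1^T$ has orthonormal columns and fan-out $\exp(\varepsilon^{-O(1)})$. Its objective exceeds the unconstrained minimum by at most $8\varepsilon\sqrt{n_2}$.

For large $K$, take $\varepsilon=(\log K)^{-c}$. The estimate is uniform in $t$ and $\alpha$. Bounded $K$ is covered by enlarging $C$, since the objective never exceeds $2\sqrt{n_1}$. ∎

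### 4.2 Lower Bounds

The next lemma adapts the Chebyshev argument of Brooks and Lindenstrauss [11].

**Lemma 8.** *Fix $N\ge2$, and let $A$ be the adjacency matrix of a cubic graph of sufficiently large girth. Suppose each vector of an orthonormal basis is within $1/100$ of a vector with at most $N$ nonzero entries. Then at least nine tenths of the basis vectors have residual at least $c/\log N$.*

*Proof.* Let $g_k(y)=T_k(y/\sqrt8)$ on $[-\sqrt8,\sqrt8]$, where $T_k$ is the Chebyshev polynomial. Extend $g_k$ continuously by constants. Then $|g_k|\le1$ and $g_k^2=(1+g_{2k})/2$. Choose an even $k=O(\log N)$ with $2^{k/2}\ge100N$.

On the cubic tree, the entries of $g_k(A)$ and $g_{2k}(A)$ have absolute value at most $2^{-k/2-1}$ [11]. By polynomial approximation, they are at most $2^{-k/2}$ on a graph of large enough girth. Every basis vector $q$ therefore satisfies
$$|\langle q,g_k(A)q\rangle|,\ |\langle q,g_{2k}(A)q\rangle|\le0.03.$$
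Consequently $|(g_k(A)-\beta)q|^2\ge0.4$ for every real $\beta$.

By the Kesten–McKay law [25], there are constants $b<b'<\sqrt8$ such that, for large girth, at most one twentieth of the eigenvalues lie outside $[-b,b]$. So at least nine tenths of the basis vectors have at least half their spectral mass in $[-b,b]$. Fix such a $q$.

If $|\lambda|>b'$, then $|(A-\lambda)q|\ge(b'-b)/\sqrt2$. If $|\lambda|\le b'$, then $|g_k(y)-g_k(\lambda)|\le Ck|y-\lambda|$ for all $y$, and hence $|(A-\lambda)q|\ge c/k$. ∎

We also need a form of Soules' construction [24].

**Lemma 9.** *Every list $0=\lambda_1\ge\dots\ge\lambda_m$ is the Laplacian spectrum of a weighted graph on $m$ vertices.*

*Proof.* Let $E_k$ average the first $m-k+1$ coordinates and fix the others. These are nested projections of rank $k$, and each $E_k-I$ is a weighted Laplacian. Take $L=\sum_{k<m}(\lambda_k-\lambda_{k+1})(E_k-I)$. ∎

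**Theorem 5.** *For small $\varepsilon$, there are cubic graphs on which every basis as in Theorem 1 has localization length at least $c/\varepsilon$, and every basis as in Theorem 3 has fan-out at least $e^{c/\varepsilon}$. For every large integer $K$, there are weighted graphs of equal size $n$ with*
$$D(G_1,G_2)\le\sqrt{n/K},\qquad D_K(G_1,G_2)\ge\frac{c\sqrt n}{\log K}.$$

*Proof.* By (1), a column of localization length $\ell$ is within $1/100$ of its restriction to a ball of radius $6\ell$. In a cubic graph this ball has $e^{O(\ell+1)}$ vertices. The first two claims follow from Lemma 8, with the adjacency matrix divided by 3 as the local operator.

For the last claim, let $G_1$ be cubic with girth large in terms of $K$. By taking disjoint copies, assume $K$ divides $n$. Split its decreasing Laplacian spectrum into $K$ equal blocks, and take the first eigenvalue of each block. Lemma 9 realizes this list on $K$ vertices. Let $G_2$ consist of $n/K$ copies of that graph.

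For every $t$, the oscillations of $e^{t\lambda}$ over the blocks sum to at most 1. Taking $\alpha=1$ in Lemma 7 gives $D\le\sqrt{n/K}$.

To bound $D_K$, fix $t=1$ and an orthogonal $P$ of fan-out at most $K$. Choose an eigenbasis of $L_2$ supported on single components. Its image under $P^T$ is an orthonormal basis with supports of size at most $K^2$. The squared objective is at least the sum of the squared residuals of this basis for $e^{L_1/\alpha}$.

If $1/2\le\alpha\le2$, the function $y\mapsto e^{(y-3)/\alpha}$ is uniformly bi-Lipschitz on $[-3,3]$. A squared residual is the variance of a spectral measure, so these residuals are comparable to those for the adjacency matrix. Lemma 8 gives an objective of at least $c\sqrt n/\log K$.

For other $\alpha$, put $\Psi(s)=n^{-1}\operatorname{Tr}e^{sL_1}$. This function is decreasing, and $\Psi(1/2)-\Psi(2)\ge c$ by the Kesten–McKay law. The normalized traces of the two kernels are $\Psi(1/\alpha)$ and $\Psi(\alpha)+O(1/K)$. They differ by at least a positive constant, so the objective is at least $c\sqrt n$. ∎

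### 4.3 Graph Limits

To compare graphs of unrelated sizes, we use a normalized variant of the distance in [1]. Let $mG$ denote $m$ disjoint copies of $G$, and put
$$\overline D_K(G_1,G_2)=(n_1n_2)^{-1/2}\,D_K(n_2G_1,\,n_1G_2\mid\alpha=1).$$
Call $(G_l)$ *sparsely Cauchy* if for each $\varepsilon>0$ there is a $K$ such that $\overline D_K(G_l,G_m)\le\varepsilon$ for all large $l,m$. Two such sequences are equivalent if their interleaving is sparsely Cauchy. Let $\mu_l$ be the empirical eigenvalue distribution of $-L(G_l)$.

**Theorem 6.** *A sequence of weighted graphs is sparsely Cauchy if and only if there is a probability measure $\mu$ on $[0,\infty)$ such that*
$$\mu_l\to\mu\ \text{ weakly}\qquad\text{and}\qquad\mu_l(\{0\})\to\mu(\{0\}).$$
*Two such sequences are equivalent exactly when their measures agree. Every $\mu$ occurs.*

*Proof.* Let $\xi_l$ be the quantile function of $\mu_l$. By Lemma 7 and Theorem 4,
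$$\overline D_K(G_l,G_m)=\sup_{t>0}\|e^{-t\xi_l}-e^{-t\xi_m}\|_{L^2(0,1)}+O((\log K)^{-c}).$$
So the sequence is sparsely Cauchy exactly when the curves $t\mapsto e^{-t\xi_l}$ converge uniformly in $L^2(0,1)$. Each curve extends continuously to $[0,\infty]$, with endpoint values $1$ and $\mathbf 1_{\{\xi_l=0\}}$.

Suppose they converge uniformly. Convergence at $t=1$ gives $\xi_l\to\xi$ in measure, where $\xi$ is nondecreasing with values in $[0,\infty]$. The limit curve is continuous on $[0,\infty]$ and equals $e^{-t\xi}$ in the interior. Continuity at 0 forces $\xi<\infty$ almost everywhere. Continuity at $\infty$ forces $\mathbf 1_{\{\xi_l=0\}}\to\mathbf 1_{\{\xi=0\}}$ in $L^2$. These are the stated conditions, with $\mu$ the law of $\xi$.

Conversely, assume these conditions. For almost every $u$, either $\xi_l(u)\to\xi(u)>0$, or $\xi_l(u)=\xi(u)=0$ for all large $l$. In both cases $\sup_t|e^{-t\xi_l(u)}-e^{-t\xi(u)}|\to0$, and dominated convergence applies.

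Applying this criterion to an interleaving proves the claim about equivalence. To realize $\mu$, apply Lemma 9 to the negatives of $m$ equally spaced quantiles, with the first replaced by 0, and let $m\to\infty$. ∎

## 5 Applications and Future Work

### 5.1 Filter Banks and Coarsening

Grouping the vectors of Theorem 3 by approximate eigenvalue gives an orthogonal, critically sampled, compactly supported filter bank on every bounded-degree graph. Keeping the low-frequency groups gives a local prolongation with orthonormal columns. We have not optimized the exponents, and make no claim of practical efficiency.

### 5.2 Limits of the Result

Theorem 2 has no analogue in operator norm. On an expander, if $\|A-Q\Lambda Q^T\|$ is small compared with the spectral gap, some column of $Q$ is close to the normalized constant vector. For large graphs this contradicts (1).

### 5.3 Open Rates

We do not know whether length $O(1/\varepsilon)$ is possible with no exceptional vectors, or whether Theorem 4 holds with exponent 1. Its error term involves $\sqrt{n_2}$, so it is informative for graphs of comparable size. The case $n_1\ll n_2$, with error measured against $\sqrt{n_1}$, remains open.

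## 6 Conclusion

Every graph admits an orthonormal basis localized in both position and frequency, with bounds independent of its size and geometry. For all but a fixed fraction of the vectors, the trade-off between the two has the optimal order. On bounded-degree graphs the whole basis can be given compact support. Consequently, at any fixed accuracy per vertex, diffusion distance is attained by prolongations of bounded fan-out, and the corresponding graph limits retain exactly the spectral distribution.
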